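\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Eh}{\widehat{\mathbf{E}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algname}{ASCC}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{An Approximation Scheme for Subnetworks Associated with Survival\\ When Most Genes Mutate Independently}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutations that affect survival in cancer are often spread over the genes of a pathway. Hansen and Vandin therefore proposed to search an interaction network for the $k$ connected genes whose mutations give the largest log-rank statistic. Color-coding solves such problems for additive scores, but this score is neither additive nor monotone. Their analysis requires a planted solution, and they leave the correction for covariates open.

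In this work we show that, on genes that mutate independently, the score is approximately a function of a constant number of additive scores, whatever the survival data. Suppose that all but $O(k)$ of the $n$ genes mutate independently, at rates that are constant within a fixed number of known patient groups or follow a given model with a fixed number of mutational processes. The other genes, the network and the survival times are arbitrary. For fixed $\eps$ and $m\ge (2k)^{O(\log(1/\eps))}\ln n$ patients, our algorithm finds a subnetwork whose normalized log-rank statistic is within $\eps\sqrt m$ of the optimum, and with high probability runs in time $2^{O(k)}\mathrm{poly}(n,m)$. The test may have a fixed number of strata, each with a constant fraction of uncensored patients. The method also gives a proper agnostic learner for disjunctions under every product distribution, in polynomial time for fixed accuracy. In the planted model of Hansen and Vandin with fixed constants, we recover the subnetwork exactly, in time polynomial in $k$ as well, from $\mathrm{poly}(k)\ln n$ patients. For statistical query algorithms, we prove that exponents of order $\log(1/\eps)$ are necessary in both time and precision.
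\end{abstract}

\section{Introduction}

Large cancer studies record, for each patient, a list of mutated genes and a survival time that may be censored. Most genes are mutated in few patients, so tests of single genes have little power. A common remedy is to pool the genes of a connected subnetwork of an interaction network, call a patient a \emph{carrier} if at least one of them is mutated, and compare carriers with the other patients by the log-rank test.

Hansen and Vandin~\cite{HV} formalized the search for the best subnetwork as the max connected $k$-set log-rank problem and proved that it is NP-hard. Their algorithm, NoMAS, uses color-coding~\cite{AYZ} and stores the highest scoring partial solution in each entry of a dynamic programming table. This is exact for additive scores. For the log-rank score they show that it can fail, and they suggest storing several partial solutions per entry. Their positive result concerns a Planted Subnetwork Model, in which one subnetwork carries the signal and all other genes are unrelated to survival. They list the efficient discovery of subnetworks with correction for covariates as an open problem.

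Survival may depend on many pathways, on their interactions, and on clinical variables. One would therefore like a guarantee that needs no model of how mutations affect survival. The obstacle is that the contribution of a gene can have either sign, depending on the genes chosen with it, so a partial solution cannot be judged by its own score. We show that, when most genes mutate independently, it can be judged by a short vector of additive scores computed from the data.

\subsection{Our Contribution}

We compare the mutation matrix with a \emph{background model}, in which genes mutate independently at patient-specific rates generated by $r$ mutational processes. Our contribution has three parts.

First, we prove a structural result (Theorem~\ref{thm:structure}). Consider genes whose small subsets fit the background model. For every assignment of weights to the patients with mean square at most $1$, the weight of the carriers of a set of at most $k$ such genes is determined, up to $O(\delta m)$, by $O(r/\delta^2)$ additive scores. Here $m$ is the number of patients. The number of scores does not depend on $k$, on $m$, or on the number $n$ of genes.

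Second, we design an algorithm, \underline{A}dditive \underline{S}ketch \underline{C}olor-\underline{C}oding (\algname), that stores one partial solution for each value of these scores. It optimizes the normalized log-rank statistic, whose range is $[-\sqrt m,\sqrt m]$, to within $\eps\sqrt m$. The test may have up to $1/\eps$ strata, each with at least two, and at least an $\eps$ fraction of, uncensored patients (Theorem~\ref{thm:logrank}). The accuracy guarantee holds for every mutation matrix. Only the running time depends on how many genes deviate from the background. For fixed $\eps$ and $r$, if all but $O(k)$ genes follow the background and $m\ge(2k)^{O(\log(1/\eps))}\ln n$, the time is $2^{O(k)}\mathrm{poly}(n,m)$ with high probability (Corollary~\ref{cor:main}). Under these assumptions color-coding extends to the log-rank score, up to an additive error, and includes the correction for covariates by stratification proposed in~\cite{HV}. Without a network, the method gives a proper agnostic learner for disjunctions under all product distributions (Corollary~\ref{cor:learn}).

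Third, we study the number of patients. In the Planted Subnetwork Model with signal $cm$ and fixed constants, we recover the planted genes exactly in time $n^{O(\log(1/c))}m$ from $(2k)^{O(\log(1/c))}\ln n$ patients (Theorem~\ref{thm:planted}). There is no factor exponential in $k$. We then show that statistical query algorithms need exponents of this logarithmic order, even when all genes are independent (Theorem~\ref{thm:sq}).

\subsection{Related Work}

Color-coding has been used with additive scores to find subnetwork markers~\cite{Dao}. If all patient weights are nonnegative, our problem becomes connected maximum coverage. Recent work gives approximation algorithms for connected submodular maximization and related routing problems~\cite{Cer,BN}, and a parameterized approximation scheme when the incidence graph excludes a fixed biclique~\cite{Ina}. These results need a monotone objective, whereas log-rank weights sum to zero.

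With weights $\pm1$ and no network, the problem is proper agnostic learning of monotone disjunctions. On unrestricted data even a small constant additive error is NP-hard to achieve~\cite{FGKP}, so some restriction on the mutation matrix is needed for a polynomial time algorithm. Learners that may output an arbitrary predictor run in time $2^{\widetilde O(n^{1/3})}$ in general~\cite{DKR} and $n^{O(\log(1/\eps))}$ on product distributions~\cite{FK15}, but they do not return a set of genes. Feldman and Kothari~\cite{FK14} give a proper learner for coverage functions on product distributions whose marginals are bounded away from $0$ and $1$. There only short disjunctions matter, which is not the case for rare mutations. To our knowledge no proper polynomial time scheme was known for general product distributions.

The closest technique is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKKTZ}, who learn halfspaces properly under Gaussian marginals by projecting onto the few directions in which a fitted polynomial varies. We use the same idea after embedding gene sets in the Fock space of a Poisson process (see~\cite{LP}). We also use truncated inclusion--exclusion as in~\cite{EGLNV}, the greedy construction behind weak regularity~\cite{FrK,TTV}, and the rounding of several additive objectives~\cite{PY}. Our lower bound combines the correlation between disjunctions and parities (see~\cite{FK15}) with the counting argument of~\cite{Sz}. Background models with patient-specific rates are motivated by~\cite{Alex,Can}.

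\section{Methods and Algorithms}

Section~\ref{sec:cp} defines the problem and the background model, Section~\ref{sec:alg} describes \algname, and Section~\ref{sec:analysis} states its guarantees. Complete proofs are in the Appendix. Running times count operations on real numbers, with elementary functions at unit cost and symmetric eigendecomposition at polynomial cost. We assume $n,m\ge2$, and $C$ denotes a sufficiently large absolute constant.

\subsection{Computational Problem}
\label{sec:cp}

We are given a set $\G$ of $n$ genes, a graph $\I$ on $\G$ with at least one connected set of $k$ genes, and an $n\times m$ binary mutation matrix $M$. For $S\subseteq\G$, let $x^S_j=1$ if patient $j$ has a mutation in $S$, and $x_j^S=0$ otherwise. A \emph{weight vector} is any $w\in\mathbb R^m$ with $\frac1m\sum_jw_j^2\le1$, and we write
\[
F_w(S)=\frac1m\sum_{j=1}^m w_jx_j^S .
\]
A score $\alpha$ is \emph{additive} if $\alpha(S)=\sum_{g\in S}\alpha(g)$.

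As in~\cite{HV}, sort the patients by survival time, assume that there are no ties, and let $c_j=1$ if patient $j$ is uncensored and $c_j=0$ otherwise. The log-rank statistic and its permutational variance are
\[
V(S)=\sum_jw_jx^S_j,\qquad
\sigma^2(S)=\frac{m_1(m-m_1)}{m(m-1)}\sum_j w_j^2,\qquad
\text{where } w_j=c_j-\sum_{i\le j}\frac{c_i}{m-i+1}
\]
and $m_1$ is the number of carriers. In the \emph{stratified} test the patients are partitioned according to their covariates, and $V$ and $\sigma^2$ are computed within each stratum and then summed. The normalized statistic is $Z(S)=V(S)/\sigma(S)$, with $Z(S)=0$ if $\sigma(S)=0$.

\paragraph{The stratified max connected $k$-set log-rank problem.} Given $\I$, $M$, the survival data and the strata, find a set $S$ of $k$ genes that is connected in $\I$ and maximizes $Z(S)$.

\medskip
With one stratum this is the problem of~\cite{HV}. Our results hold equally for $-Z$ and $|Z|$.

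A \emph{background model of rank $r\le m$} consists of exposures $a_{j,i}\ge0$ and rates $\lambda_i(g)\ge0$ for $r$ mutational processes $i$. In this model genes mutate independently in each patient, and patient $j$ has no mutation in $T\subseteq\G$ with probability
\[
q_j(T)=\exp\Big(-\sum_{i=1}^r a_{j,i}\lambda_i(T)\Big),\qquad \lambda_i(T)=\sum_{g\in T}\lambda_i(g).
\]
Rank one allows a different mutational burden for every patient. Taking $a_{j,i}$ to be the indicator of group $i$ allows unrelated rates in $r$ groups of patients. The background model is part of the input, but the algorithm does not assume that it is correct.

We use two distributions on pairs $(j,x)$ with $x\in\{0,1\}^\G$. In both, the patient $j$ is uniform. Under $\Eh$, $x$ is column $j$ of $M$. Under $\E$, $x$ is drawn from the background model for patient $j$. Let $u_T(x)=\prod_{g\in T}(1-x_g)$, so that $u_Tu_{T'}=u_{T\cup T'}$ and $F_w(S)=\Eh[w]-\Eh[wu_S]$.

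The algorithm has an accuracy $\delta\in(0,1/2]$ and an integer $\ell\in[1,k]$ that trades time for sample size. The reader may take $\ell=1$. We set
\begin{equation}
\label{eq:par}
d=\lceil30\log_2(1/\delta)\rceil,\quad t=(2d+1)\ell,\quad \kappa=\lceil k/\ell\rceil,\quad \Gamma=(2\kappa+1)^{2d+2},\quad \tau=\delta/\Gamma,\quad \eta=\tau^2 .
\end{equation}
Thus $t=O(\ell\log(1/\delta))$ and $1/\eta=(2k/\ell)^{O(\log(1/\delta))}$.

A \emph{region} is a set of patients of the form $\{j:\sum_ia_{j,i}\xi_i\le1\}$ with $\xi\in\mathbb R^r$. Regions are determined by the faces of an arrangement of $m$ hyperplanes in $\mathbb R^r$, so they can be listed in time $m^{O(r)}$. A set $T$ of at most $t$ genes is \emph{deviant} if
\[
\big|\Eh[\one_Ju_T]-\E[\one_Ju_T]\big|>\eta
\]
for some intersection $J$ of two regions. Let $b$ be the least number of genes whose removal leaves no deviant set.

\subsection{Algorithm}
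\label{sec:alg}

\algname\ receives $K$ weight vectors and produces a list of connected sets of $k$ genes.

\paragraph{Step 1: exceptional genes.} Greedily choose a maximal family of disjoint deviant sets. Let $X$ be its union and $H=\G\setminus X$. Then $|X|\le tb$, and $H$ contains no deviant set. The remaining steps are repeated for each $Q\subseteq X$ with $|Q|\le k$, a guess for the exceptional genes of the solution. Each weight vector $w$ is replaced by the vector $w^Q$ with entries $w_j(1-x_j^Q)$.

\paragraph{Step 2: a surrogate for the weights.} An \emph{atom} is a function $\one_J(j)u_T(x)$, where $J$ is a region. It is \emph{short} if $|T|\le d\ell$. For each weight vector $w$, start with $h=0$. While some short atom $\phi$ with $T\subseteq H$ has $|\Eh[(w-h)\phi]|>\tau$, add $\pm\tau\phi$ to $h$, using the sign of this correlation.

\paragraph{Step 3: additive scores.} Write $h(j,x)=\sum_T\beta_{j,T}u_T(x)$. Let $v_{j,T}\in\mathbb R^{rn}$ have entry $\sqrt{a_{j,i}\lambda_i(g)}$ in position $(i,g)$ if $g\in T$, and $0$ otherwise. With $\psi(z)=(e^z-1)/z$ and $\psi(0)=1$, form
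\begin{equation}
\label{eq:R}
R_j=\sum_{T,T'}\beta_{j,T}\beta_{j,T'}\,q_j(T)q_j(T')\,\psi(\langle v_{j,T},v_{j,T'}\rangle)\,v_{j,T}v_{j,T'}^{\top}.
\end{equation}
Let $R_j^{(i)}$ be the $i$-th diagonal $n\times n$ block of $R_j$, and let $R^{(i)}=\frac1m\sum_jR_j^{(i)}$. Take an orthonormal eigenbasis of each $R^{(i)}$. Every eigenvector $\mathbf e$ with eigenvalue above $\delta^2/r$ gives an additive score $\alpha(g)=\sqrt{\lambda_i(g)}\,\mathbf e_g$, \emph{attached} to process $i$.

\paragraph{Step 4: color-coding.} For each $i$, guess the largest rate $\lambda_i^*$ of a solution gene in $H$, or $0$ if there is none. There are at most $(n+1)^r$ guesses. Delete $X\setminus Q$ and every $g\in H$ with $\lambda_i(g)>\lambda_i^*$ for some $i$. The \emph{sketch} of a remaining gene $g\in H$ is the integer vector with entries
\[
\Big\lfloor \frac{2k\,\lambda_i(g)}{\delta\lambda_i^*}\Big\rfloor
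\qquad\text{and}\qquad
\Big\lfloor \frac{2k\,\alpha(g)}{\delta\sqrt{\lambda_i^*}}\Big\rfloor,
\]
for all $i$ with $\lambda_i^*>0$ and all scores $\alpha$ attached to $i$, for all $K$ weight vectors. These entries are $0$ for $g\in Q$. A last entry indicates whether $g\in Q$. The sketch of a set is the sum of the sketches of its genes.

We use a family of $2^{O(k)}\log n$ colorings with $k$ colors in which every $k$-set receives distinct colors at least once~\cite{AYZ}. For each coloring, the table entry $W(A,g,\mathbf s)$ stores one connected set that contains $g$, has exactly one gene of each color in $A$ and no other gene, and has sketch $\mathbf s$. Entries with $|A|=1$ are singletons. For each edge $(g,g')$ and disjoint $A,A'$, the union of the sets in $W(A,g,\mathbf s)$ and $W(A',g',\mathbf s')$ fills $W(A\cup A',g,\mathbf s+\mathbf s')$ if that entry is empty. Entries are filled in order of the number of colors, and all stored sets of size $k$ are output.

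\subsection{Analysis of \algname}
\label{sec:analysis}

The following theorem is the reason why one partial solution per sketch is enough.

\begin{theorem}
\label{thm:structure}
Let $H\subseteq\G$ contain no deviant set and let $w$ be any weight vector. Steps 2 and 3 produce at most $5r/\delta^2$ additive scores with the following property. Let $S,S'\subseteq H$ have at most $k$ genes, and put $\mu_i=\min\{\lambda_i(S),\lambda_i(S')\}$. If
\begin{equation}
\label{eq:close}
|\lambda_i(S)-\lambda_i(S')|\le\delta\mu_i
\qquad\text{and}\qquad
|\alpha(S)-\alpha(S')|\le\delta\sqrt{\mu_i}
\end{equation}
for every $i$ and every score $\alpha$ attached to $i$, then $|F_w(S)-F_w(S')|\le20\delta$.
\end{theorem}

Intuitively, Step 2 replaces the observed cohort by the background model. In that model, the correlation of $h$ with $u_S$ is a smooth function of the vectors $v_{j,S}$. Its derivatives are controlled by matrices whose traces sum to at most $5$, so it can vary appreciably in only a few directions.

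\begin{theorem}
\label{thm:list}
For every input, \algname\ returns a list of connected $k$-sets such that every connected $k$-set $S$ has a listed set $S'$ with $|F_w(S)-F_w(S')|\le20\delta$ for all $K$ weight vectors $w$. The running time is at most
\begin{equation}
\label{eq:time}
2^{O(k)}\cdot\min\{2^{tb},(tb+1)^k\}\cdot(k/\delta)^{O(Kr/\delta^2)}\cdot n^{O(t+r)}m^{O(r)} .
\end{equation}
If connectivity is not required, the factor $2^{O(k)}$ can be removed.
\end{theorem}

The weights are arbitrary. For example, they may be rescaled residuals of a Cox model fitted to continuous covariates. For the normalized statistic, we use the log-rank weights and the indicators of the strata, and return the listed set with largest $Z$.

\begin{theorem}
\label{thm:logrank}
Let $0<\eps\le1/2$. Suppose that there are at most $1/\eps$ strata, and that in each of them at least two patients, and at least an $\eps$ fraction of the patients, are uncensored. With $\delta=\eps^9/2^{24}$ and $K\le1+1/\eps$, \algname\ finds in time~\eqref{eq:time} a connected $k$-set $S'$ such that $Z(S')\ge Z(S)-\eps\sqrt m$ for every connected $k$-set $S$.
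\end{theorem}

The number $b$ depends on neither the network nor the survival data. The same bounds therefore hold for every dataset in the permutation test of~\cite{HV}, which places the genes at random in the network.

\section{Results}

Section~\ref{sec:random} bounds the running time when most genes mutate independently. Section~\ref{sec:planted} treats the Planted Subnetwork Model, and Section~\ref{sec:lower} gives the lower bound.

\subsection{Independent passenger mutations}
\label{sec:random}

In the \emph{Independent Passenger Model}, the entries of $M$ are first drawn independently, in one of two ways:
\begin{enumerate}
\item[(a)] from a given background model of rank $r$; or
\item[(b)] with unknown probabilities that depend only on the gene and on which of $r$ known groups contains the patient.
\end{enumerate}
An adversary then sees the matrix, rewrites any $b_0$ rows, and chooses the survival data, the strata and the network. In case (b) the algorithm fits the background model itself. It sets $q_j(\{g\})$ to the observed fraction of the group of $j$ without a mutation in $g$, or to $\eta/2$ if that fraction is smaller.

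\begin{theorem}
\label{thm:random}
In the Independent Passenger Model, $b\le b_0$ with probability at least $1-1/n$, provided that $m\ge Crt\eta^{-2}\ln(nm)$. This bound on $m$ is $r\ell\,(2k/\ell)^{O(\log(1/\delta))}\ln(nm)$.
\end{theorem}

Taking $\ell=1$ in Theorems~\ref{thm:logrank} and~\ref{thm:random} gives our main result.

\begin{corollary}
\label{cor:main}
Fix $\eps$ and $r$, and let the strata be as in Theorem~\ref{thm:logrank}. In the Independent Passenger Model with $b_0=O(k)$ and $m\ge(2k)^{O(\log(1/\eps))}\ln n$, \algname\ solves the stratified max connected $k$-set log-rank problem to within $\eps\sqrt m$. With probability at least $1-1/n$ it runs in time $2^{O(k)}\mathrm{poly}(n,m)$.
\end{corollary}

At the other end, $\ell=\lceil\gamma k\rceil$ for a fixed $\gamma>0$ requires only $O(k\ln n)$ patients, while the exponent of $n$ becomes $O(\lceil\gamma k\rceil\log(1/\eps)+r)$. Without a network we obtain the following.

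\begin{corollary}
\label{cor:learn}
Let $0<\eps\le1/2$ and $k\le n$. Let examples follow an unknown product distribution on $\{0,1\}^n$, with an arbitrary conditional distribution of binary labels. From $(2k)^{O(\log(1/\eps))}\ln n$ examples, and in time $n^{O(\log(1/\eps))}(k/\eps)^{O(1/\eps^2)}$, one can find with probability $1-O(1/n)$ a disjunction of at most $k$ literals whose error is within $\eps$ of the best such disjunction.
\end{corollary}

\subsection{Planted subnetworks}
\label{sec:planted}

In the Planted Subnetwork Model of~\cite{HV} there is one stratum and a subnetwork $D$ of $k$ genes such that:
(i) $V(D)\ge cm$;
(ii) $V(D)-V(D\setminus\{g\})\ge c'm/k$ for each $g\in D$;
(iii) $V(\{g\})>0$ for each $g\in D$; and
(iv) each gene outside $D$ is mutated in each patient with a gene-specific probability, independently of everything else.
The rows of $D$ are otherwise arbitrary.

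\begin{theorem}
\label{thm:planted}
Let $k$, $0<c\le1/2$ and $0<c'\le1$ be given, and assume (i), (ii) and (iv). If $m\ge(2k)^{C\log(1/c)}(\ln n)/c'^2$, then $D$ can be recovered exactly, with probability at least $1-1/n$, in time $n^{O(\log(1/c))}m$.
\end{theorem}

Theorem 4 of~\cite{HV} states that order $k^5\ln n$ patients suffice for NoMAS. Its proof sketch uses that a gene of $D$ raises the score of \emph{every} subset of $D$ not containing it by $\Omega(m/k)$. Condition (ii) gives this only for the subset $D\setminus\{g\}$. Theorem~\ref{thm:planted} does not use the stronger property, and the next section explains why its exponent depends on $c$.

\subsection{A lower bound}
\label{sec:lower}

Consider a binary outcome $y\in\{\pm1\}$ with mean zero, and define the \emph{score} of $S$ as the mean of $y(1-u_S(x))$. Suppose that the patients with $y=1$ die, in random order, before the others are censored. Then $V(S)/m$ converges to $\ln2$ times this score.

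A \emph{statistical query} algorithm~\cite{Kearns} sees the data only by asking for means of functions of $(x,y)$ with values in $[-1,1]$. Each answer may be off by a tolerance $\zeta$, and $\zeta^{-2}$ plays the role of the sample size.

\begin{theorem}
\label{thm:sq}
Let $\rho$ divide $k$, let $L\le k$ be a positive integer, and let $n\ge2k^2$. Suppose that $L\le\rho$ or $\zeta^2\ge2(L/k)^\rho$. There is a family of distributions with independent, identically distributed genes, each having a $k$-set of score $2^{-\rho}$, with the following property. Any statistical query algorithm of tolerance $\zeta$ that, on each member, returns a set of score greater than $\zeta$ with probability at least $1/2$ makes at least $\frac14\zeta^2(n/2k)^L-1$ queries.
\end{theorem}

For accuracy $\eps=2^{-\rho-1}$ and $\zeta<\eps$, the case $L=\rho$ shows that the exponent of $n$ must be of order $\log(1/\eps)$. The general case shows that substantially fewer than $\zeta^2(n/2k)^L$ queries require $\zeta^{-2}>\frac12(k/L)^\rho$. This is the form of the trade-off in Theorems~\ref{thm:list} and~\ref{thm:random}.

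These distributions also satisfy (i), (ii) and (iv) at the population level, with $c$ and $c'$ of order $2^{-\rho}$. For $\rho\ge2$ each single gene has score zero, and an arbitrarily small perturbation gives (iii).

\section{Conclusion}

We have shown that, on genes that fit an independent background model of fixed rank, the log-rank score is approximately a function of a constant number of additive scores. Color-coding can then optimize it to within an additive error, with stratification and with a limited number of arbitrary genes, and without a model of how mutations affect survival.

The results are theoretical. The constants are large and we have not run experiments. An error of $\eps\sqrt m$ is informative only for associations of constant strength, and the lower bound applies only to statistical query algorithms. Two extensions seem most useful. One is to learn continuous exposures from the mutation matrix, since case (a) takes them as given. The other is to find conditions on survival under which few additive scores can be computed in polynomial time from cohorts of realistic size.

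\begin{thebibliography}{99}
\small
\bibitem{Alex} L.~B. Alexandrov et al. Signatures of mutational processes in human cancer. \emph{Nature}, 500:415--421, 2013.
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4):844--856, 1995.
\bibitem{BN} A.~Belgi and Z.~Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
\bibitem{Can} S.~Canisius, J.~W.~M. Martens, and L.~F.~A. Wessels. A novel independence test for somatic alterations in cancer shows that biology drives mutual exclusivity but chance explains most co-occurrence. \emph{Genome Biol.}, 17:261, 2016.
\bibitem{Cer} P.~Cervenjak, J.~Gan, N.~Kakimura, S.~W. Umboh, and A.~Wirth. A radius-sensitive approximation algorithm for connected submodular maximization. arXiv:2605.30053, 2026.
\bibitem{Dao} P.~Dao, K.~Wang, C.~Collins, M.~Ester, A.~Lapuk, and S.~C. Sahinalp. Optimally discriminative subnetwork markers predict response to chemotherapy. \emph{Bioinformatics}, 27(13):i205--i213, 2011.
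\bibitem{DKKTZ} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. In \emph{COLT}, 2021.
\bibitem{DKR} I.~Diakonikolas, D.~M. Kane, and L.~Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
\bibitem{EGLNV} G.~Even, O.~Goldreich, M.~Luby, N.~Nisan, and B.~Veli\v{c}kovi\'c. Efficient approximation of product distributions. \emph{Random Struct. Algorithms}, 13(1):1--16, 1998.
\bibitem{FGKP} V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 39(2):606--645, 2009.
\bibitem{FK14} V.~Feldman and P.~Kothari. Learning coverage functions and private release of marginals. In \emph{COLT}, 2014. arXiv:1304.2079.
\bibitem{FK15} V.~Feldman and P.~Kothari. Agnostic learning of disjunctions on symmetric distributions. \emph{J. Mach. Learn. Res.}, 16, 2015. arXiv:1405.6791.
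\bibitem{FrK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2):175--220, 1999.
\bibitem{HV} T.~Hansen and F.~Vandin. Finding mutated subnetworks associated with survival in cancer. arXiv:1604.02467, 2016.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{Ina} T.~Inamdar, S.~Jana, M.~Kundu, D.~Lokshtanov, S.~Saurabh, and M.~Zehavi. FPT approximations for connected maximum coverage. arXiv:2601.08639, 2026.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6):983--1006, 1998.
\bibitem{LP} G.~Last and M.~D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Relat. Fields}, 150:663--690, 2011.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
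\bibitem{Sz} B.~Sz\"or\'enyi. Characterizing statistical query learning: simplified notions and proofs. In \emph{ALT}, 2009.
\bibitem{TTV} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.
\end{thebibliography}

\newpage
\appendix
\noindent{\huge Appendix}

\section{Proofs for Section 2}

The \emph{cost} of a linear combination of atoms is the sum of the absolute values of its coefficients. We first approximate $u_S$ using small sets of genes, with an error bound that also uses only small sets.

\begin{proposition}
\label{prop:approx}
For every $S$ with $|S|\le k$ there are linear combinations $A_S$ and $B_S$ of atoms $\one_Ju_T$ with $T\subseteq S$, each of cost at most $\Gamma$, such that $(u_S-A_S)^2\le B_S$ pointwise and $\E[B_S]\le2\delta^2$. The atoms of $A_S$ are short, and those of $B_S$ have $|T|\le t$.
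\end{proposition}

\begin{proof}
Split $S$ into $\kappa$ blocks of at most $\ell$ genes. Let $P_i$ be the union of the first $i$ blocks, and let $N_i(x)$ be the number of these blocks that contain a mutation. Put $Y_i=\sum_{\nu=0}^d(-1)^\nu\binom{N_i}{\nu}$. Then $Y_i=1$ if $N_i=0$, and $Y_i=(-1)^d\binom{N_i-1}{d}$ otherwise. Since $\binom N{d+1}2^{d+1}\le3^N$,
\[
N_iY_i^2\le(d+1)\binom{N_i}{d+1}^2\le2^{-d-1}9^{N_i}.
\]
The sets $J_i=\{j:q_j(P_i)\ge\delta^2\}$ are regions, they decrease with $i$, and $J_0$ contains all patients. For $j\in J_{i-1}$ we have $\E[N_i\mid j]\le1-\ln q_j(P_{i-1})\le1+2\ln(1/\delta)$. Given $j$, $N_i$ is a sum of independent indicators, so $\E[9^{N_i}\mid j]\le\exp(8\E[N_i\mid j])$. Hence
\begin{equation}
\label{eq:tail}
\E[N_iY_i^2\mid j]\le2^{-d-1}e^8\delta^{-16}\le\delta^2\qquad(j\in J_{i-1}).
\end{equation}
Define
\[
A_S=\one_{J_\kappa}Y_\kappa,\qquad
B_S=\one_{J_\kappa}N_\kappa Y_\kappa^2+\sum_{i=1}^\kappa(\one_{J_{i-1}}-\one_{J_i})Y_i^2 .
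\]
If $j\in J_\kappa$, then $(u_S-A_S)^2\le N_\kappa Y_\kappa^2=B_S$, and~\eqref{eq:tail} applies. If $j\in J_{i-1}\setminus J_i$, then $(u_S-A_S)^2=u_S\le Y_i^2=B_S$. In this case $Y_i^2\le u_{P_i}+N_iY_i^2$ gives $\E[B_S\mid j]\le q_j(P_i)+\delta^2\le2\delta^2$.

The indicator that a block $T$ contains a mutation is $1-u_T$, of cost $2$. So $N_i$ has cost at most $2\kappa$, and $Y_i$ has cost at most $\sum_{\nu\le d}(2\kappa)^\nu\le(2\kappa+1)^d$. Each term of $Y_i$ involves at most $d$ blocks. Thus $B_S$ has cost at most $4\kappa(2\kappa+1)^{2d}\le\Gamma$, and each of its terms involves at most $2d+1$ blocks.
\end{proof}

The next proposition passes from the observed cohort to the background model.

\begin{proposition}
\label{prop:transfer}
Suppose that $H$ contains no deviant set. Step 2 stops after at most $\tau^{-2}$ updates. Its output satisfies $\E[h^2]\le5$, and $|\Eh[wu_S]-\E[hu_S]|\le7\delta$ for all $S\subseteq H$ with $|S|\le k$.
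\end{proposition}

\begin{proof}
Initially $\Eh[(w-h)^2]\le1$, and each update decreases this quantity by at least $2\tau^2-\tau^2$. So there are at most $\tau^{-2}$ updates, $h$ has cost at most $1/\tau$, and $\Eh[h^2]\le4$. On an atom over $H$ with $|T|\le t$, and on a product of two short atoms over $H$, the expectations $\Eh$ and $\E$ differ by at most $\eta$. Therefore $\E[h^2]\le4+\eta/\tau^2=5$ and $\Eh[B_S]\le2\delta^2+\Gamma\eta\le3\delta^2$. It follows that
\begin{align*}
|\Eh[w(u_S-A_S)]|&\le\sqrt3\,\delta, &
|\Eh[(w-h)A_S]|&\le\Gamma\tau=\delta,\\
|\Eh[hA_S]-\E[hA_S]|&\le\Gamma\eta/\tau=\delta, &
|\E[h(A_S-u_S)]|&\le\sqrt{10}\,\delta .
\end{align*}
The first and last bounds use the Cauchy--Schwarz inequality, and the second uses the stopping rule. The sum of the four bounds is less than $7\delta$.
\end{proof}

We now bound the variation of $G_j(S)=\E[hu_S\mid j]$. Let $h_j=\E[h^2\mid j]^{1/2}$.

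\begin{proposition}
\label{prop:fock}
The matrix $R_j$ is positive semidefinite and $\tr R_j\le h_j^2$. For sets $S,S'$, let $z=v_{j,S}-v_{j,S'}$, and let $\Lambda\ge\Lambda'$ be the two numbers $\|v_{j,S}\|^2$ and $\|v_{j,S'}\|^2$. Then
\[
|G_j(S)-G_j(S')|\le\sqrt{z^\top R_jz\,(1+\Lambda)e^{-\Lambda}}+h_j(\Lambda-\Lambda')e^{-\Lambda'/2}.
\]
\end{proposition}

\begin{proof}
We omit the index $j$ from $q$, $\beta$ and $v$. By definition $q(S)=e^{-\|v_S\|^2}$ and $q(T\cup S)=q(T)q(S)e^{\langle v_T,v_S\rangle}$. Hence $G_j(S)=\sum_T\beta_Tq(T\cup S)=e^{-\|v_S\|^2}f(v_S)$, where
\[
f(v)=\sum_T\beta_Tq(T)e^{\langle v_T,v\rangle}=\sum_{\nu\ge0}\frac{\langle f_\nu,v^{\otimes\nu}\rangle}{\sqrt{\nu!}},
\qquad
f_\nu=\frac1{\sqrt{\nu!}}\sum_T\beta_Tq(T)v_T^{\otimes\nu}.
\]
The tensors $f_\nu$ are symmetric, and
\[
\sum_{\nu\ge0}\|f_\nu\|^2=\sum_{T,T'}\beta_T\beta_{T'}q(T)q(T')e^{\langle v_T,v_{T'}\rangle}=\sum_{T,T'}\beta_T\beta_{T'}q(T\cup T')=h_j^2 .
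\]
For $\nu\ge1$, view $f_\nu$ as a matrix $\Phi_\nu$ with rows indexed by its first coordinate. Expanding $\psi$ in~\eqref{eq:R} gives $R_j=\sum_{\nu\ge1}\Phi_\nu\Phi_\nu^\top$, which proves the first claim.

The Cauchy--Schwarz inequality gives $|f(v)|\le h_je^{\|v\|^2/2}$. Together with $\sum_{\nu\ge1}\nu^2s^{\nu-1}/\nu!=(1+s)e^s$, it also gives
\[
|\langle\nabla f(v),z\rangle|\le\sum_{\nu\ge1}\frac{\nu\,\|\Phi_\nu^\top z\|\,\|v\|^{\nu-1}}{\sqrt{\nu!}}
\le\sqrt{z^\top R_jz\,(1+\|v\|^2)e^{\|v\|^2}} .
\]
By symmetry assume that $\|v_S\|^2=\Lambda$. Then
\[
G_j(S)-G_j(S')=e^{-\Lambda}\big(f(v_S)-f(v_{S'})\big)+(e^{-\Lambda}-e^{-\Lambda'})f(v_{S'}).
\]
For the first term, integrate the gradient bound along the segment from $v_{S'}$ to $v_S$, on which $\|v\|^2\le\Lambda$. For the second, use $|e^{-\Lambda}-e^{-\Lambda'}|\le(\Lambda-\Lambda')e^{-\Lambda'}$ and the bound on $|f|$.
\end{proof}

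\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Propositions~\ref{prop:transfer} and~\ref{prop:fock}, $\sum_i\tr R^{(i)}\le\E[h^2]\le5$. So at most $5r/\delta^2$ eigenvalues exceed $\delta^2/r$.

Let $z_i\in\mathbb R^n$ have entries $\sqrt{\lambda_i(g)}\,(\one_S(g)-\one_{S'}(g))$. By~\eqref{eq:close}, $\|z_i\|^2\le\lambda_i(S)+\lambda_i(S')\le3\mu_i$. In particular $z_i=0$ when $\mu_i=0$, and we omit such $i$ below. If $\alpha$ comes from the eigenvector $\mathbf e$ of $R^{(i)}$, then $\langle\mathbf e,z_i\rangle=\alpha(S)-\alpha(S')$, so $\langle\mathbf e,z_i\rangle^2\le\delta^2\mu_i$. Separating large and small eigenvalues,
\begin{equation}
\label{eq:eight}
\sum_i\frac{z_i^\top R^{(i)}z_i}{\mu_i}\le\delta^2\sum_i\tr R^{(i)}+r\cdot\frac{3\delta^2}r\le8\delta^2 .
\end{equation}

Fix a patient $j$ and use the notation of Proposition~\ref{prop:fock}. The $i$-th block of $z$ is $\sqrt{a_{j,i}}\,z_i$, and $\sum_ia_{j,i}\mu_i\le\Lambda'\le\Lambda$. The triangle inequality for the seminorm given by $R_j$, followed by the Cauchy--Schwarz inequality, yields
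\[
z^\top R_jz\le\Big(\sum_i\sqrt{a_{j,i}\,z_i^\top R_j^{(i)}z_i}\Big)^2\le\Lambda\sum_i\frac{z_i^\top R_j^{(i)}z_i}{\mu_i}.
\]
Moreover $\Lambda-\Lambda'\le\delta\sum_ia_{j,i}\mu_i\le\delta\Lambda'$. Since $s(1+s)e^{-s}\le1$ and $se^{-s/2}\le1$ for $s\ge0$, Proposition~\ref{prop:fock} gives
\[
|G_j(S)-G_j(S')|\le\Big(\sum_i\frac{z_i^\top R_j^{(i)}z_i}{\mu_i}\Big)^{1/2}+\delta h_j .
\]
Averaging over $j$, with Jensen's inequality and~\eqref{eq:eight}, we obtain $|\E[hu_S]-\E[hu_{S'}]|\le(\sqrt8+\sqrt5)\delta\le6\delta$. Proposition~\ref{prop:transfer} adds at most $7\delta$ for each of $S$ and $S'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We first show that an entry $W(A,g,\mathbf s)$ is filled whenever some set qualifies for it. We use induction on $|A|$. If $|A|\ge2$, take a spanning tree of such a set and delete an edge $(g,g')$. The two parts qualify for entries at $g$ and $g'$, and these are filled by induction. The stored sets have disjoint colors, so they are disjoint. Their union is connected through $(g,g')$ and has sketch $\mathbf s$.

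Let $S$ be a connected $k$-set. Consider $Q=S\cap X$, the correct guesses $\lambda_i^*$, and a coloring that gives $S$ distinct colors. The list contains a connected $k$-set $S'$ with the same sketch as $S$. The last entry of the sketch forces $S'\cap X=Q$. Let $U=S\setminus X$ and $U'=S'\setminus X$. Rounding lowers each entry of the sketch of either set by an amount in $[0,k]$, so
\[
|\lambda_i(U)-\lambda_i(U')|\le\delta\lambda_i^*/2,\qquad|\alpha(U)-\alpha(U')|\le\delta\sqrt{\lambda_i^*}/2
\]
for every $\alpha$ attached to $i$. If $\lambda_i^*=0$, all these scores vanish. Since $\lambda_i(U)\ge\lambda_i^*$, both $\lambda_i(U)$ and $\lambda_i(U')$ are at least $\lambda_i^*/2$, and~\eqref{eq:close} holds for $U,U'$. By Theorem~\ref{thm:structure},
\[
|F_w(S)-F_w(S')|=|F_{w^Q}(U)-F_{w^Q}(U')|\le20\delta .
\]

There are at most $\min\{2^{tb},(tb+1)^k\}$ choices of $Q$. For each choice and each weight vector, Steps 1--3 take time $n^{O(t)}m^{O(r)}\eta^{-O(1)}$. Since $|\alpha(g)|\le\sqrt{\lambda_i(g)}$, each entry of the sketch of a set takes $O(k^2/\delta)$ values. There are at most $1+r+5Kr/\delta^2$ entries, and hence $(k/\delta)^{O(Kr/\delta^2)}$ sketches. This bound also absorbs $\eta^{-O(1)}$. For each guess and coloring, the table is filled by considering each edge, each of at most $3^k$ pairs of disjoint color sets, and each pair of sketches. This proves~\eqref{eq:time}.

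Without connectivity no colors are needed. We process the genes one at a time and store one set for each size up to $k$ and each sketch.
\end{proof}

To normalize the statistic we need some properties of the log-rank weights.

\begin{proposition}
\label{prop:weights}
In a stratum of $m$ patients, $m'$ of them uncensored, the log-rank weights satisfy
\[
\sum_jw_j=0,\qquad \frac{m'-1}2\le\sum_jw_j^2\le m-1,\qquad \sum_jw_j^4\le25m .
\]
\end{proposition}

\begin{proof}
We have $w=\sum_ic_i\big(\one_{\{i\}}-\frac1{m-i+1}\one_{\{i,\dots,m\}}\big)$. The vectors in parentheses have sum zero and are orthogonal. Their squared norms $1-\frac1{m-i+1}$ lie in $[1/2,1]$ for $i<m$ and vanish for $i=m$. This proves the first two claims. Also $-\ln\frac m{m-j+1}\le w_j\le1$, so $\frac1m\sum_jw_j^4\le1+\int_0^1\ln^4(1/s)\,ds=25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logrank}]
Let stratum $s$ have $m_s$ patients, a fraction $\pi_s$ of whom are carriers, and put $\theta_s=\pi_s(1-\pi_s)$. Let $\omega_s=\frac1{m_s-1}\sum_{j\in s}w_j^2$. By Proposition~\ref{prop:weights}, $\omega_s\in[\eps/4,1]$. Write
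\[
\bar V=\frac Vm,\qquad \Sigma=\frac{\sigma^2}m=\sum_s\frac{m_s}m\omega_s\theta_s,\qquad \bar Z=\frac Z{\sqrt m}.
\]
The weights sum to zero in each stratum, so the Cauchy--Schwarz inequality gives $|\bar V|\le\sqrt\Sigma$. Thus $|\bar Z|\le1$ and $\bar V=\bar Z\sqrt\Sigma$, also when $\Sigma=0$.

In each stratum, apply H\"older's inequality to the smaller of the sets of carriers and non-carriers, which has at most $2\theta_sm_s$ patients. With Jensen's inequality this gives
\[
|\bar V|\le\sum_s\frac{m_s}m25^{1/4}(2\theta_s)^{3/4}\le12(\Sigma/\eps)^{3/4}.
\]
Hence $|\bar Z|\le\eps/2$ whenever $\Sigma\le\Sigma_0:=\eps^7/24^4$.

Given $S$, let $S'$ be the listed set from Theorem~\ref{thm:list}, and use primes for its statistics. Then $|\bar V-\bar V'|\le20\delta$ and $\frac{m_s}m|\pi_s-\pi_s'|\le20\delta$ for every $s$. So $|\bar V-\bar V'|$ and $|\Sigma-\Sigma'|$ are at most $\Delta=20\delta/\eps$. If $\Sigma,\Sigma'\le\Sigma_0$, then $|\bar Z-\bar Z'|\le\eps$. Otherwise, say $\Sigma>\Sigma_0$, and
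\[
|\bar Z-\bar Z'|=\frac{|\bar V-\bar V'+\bar Z'(\sqrt{\Sigma'}-\sqrt\Sigma)|}{\sqrt\Sigma}\le\frac{2\Delta}{\Sigma_0}\le\eps .
\]
The best set in the list is at least as good as $S'$.
\end{proof}

\section{Proofs for Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Whether $T$ is deviant depends only on the rows of $T$. It is therefore enough to show that no set is deviant before the adversary acts. There are at most $(n+1)^t$ sets to consider.

In case (a), $\Eh[\one_Ju_T]$ is an average of $m$ independent variables in $[0,1]$, with mean $\E[\one_Ju_T]$. By Hoeffding's inequality~\cite{Hoe} it deviates by more than $\eta$ with probability at most $2e^{-2m\eta^2}$. A union bound over $T$ and the $m^{O(r)}$ sets $J$ proves the claim.

In case (b), fix $T$ and a group of $m_i$ patients, and let $q$ be the true probability of no mutation in $T$. The observed fraction without a mutation in $T$ is an average of $m_i$ independent indicators with mean $q$. Now consider the product of the observed fractions for the single genes of $T$. It is the mean of the previous average over all ways of cyclically shifting each row within the group. Each shifted average has the same distribution as the original one. By convexity of the exponential, Hoeffding's bound also applies to their mean. So both quantities are within $\sqrt{\Xi/m_i}$ of $q$, except with probability $4e^{-2\Xi}$.

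For a suitable $\Xi=O(t\ln(nm))$, this holds for all $T$ and all groups with probability at least $1-1/n$. Raising some factors to $\eta/2$ changes the product by at most $\eta/2$. Every $J$ is a union of groups, so
\[
|\Eh[\one_Ju_T]-\E[\one_Ju_T]|\le\frac\eta2+\sum_i\frac{m_i}m\cdot2\sqrt{\frac\Xi{m_i}}\le\frac\eta2+2\sqrt{\frac{r\Xi}m}\le\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Let $\delta=\eps/25$. Use $O(\ln n)$ examples to choose, for each variable, a literal that is true with probability at most $2/3$. These \emph{light} literals are independent and serve as genes. Their negations are \emph{heavy}, and are true with probability at least $1/3$. Keeping at most $\lceil3\ln(1/\delta)\rceil$ heavy literals of a disjunction, and dropping only the excess, changes its error by at most $\delta$.

On fresh examples, let $w_j=\pm1$ be the labels. The empirical error of a disjunction $S$ is a constant minus $F_w(S)$. Enumerate the $n^{O(\log(1/\eps))}$ choices $Q$ of heavy literals, replace $w$ by $w^Q$, and run Steps 2--4 without connectivity on the light literals, for all sizes up to $k-|Q|$. By Theorem~\ref{thm:random}, with $r=\ell=1$ and $b_0=0$, no set of light literals is deviant with probability at least $1-1/n$. The best listed disjunction then has empirical error within $20\delta$ of the best one with so few heavy literals. Finally, $O(k\ln n/\delta^2)$ examples estimate the errors of all disjunctions of at most $k$ literals to within $\delta$. The total loss is at most $23\delta$.
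\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Use~\eqref{eq:par} with $\ell=1$ and $\delta=c/6$, and put $\eta'=\delta cc'/(8kt\Gamma)$. Let $w$ be the log-rank weights and $p_g=\Eh[x_g]$. The algorithm starts with $Q=\emptyset$. It \emph{flags} a gene $g\notin Q$ if
\begin{equation}
\label{eq:flag}
\big|\Eh[\phi\,u_{Q\cup T}\,(x_g-p_g)]\big|>\eta'
\end{equation}
for some $\phi\in\{1,w,w^2\}$ and some $T$ with $g\notin T$ and $|T|\le t$. It adds the flagged genes to $Q$ and repeats until no gene is flagged. This takes time $n^{O(t)}m$.

\emph{No gene outside $D$ is added.} Fix $Q\subseteq D$, $g\notin D$, $T$ and $\phi$, and condition on the survival data and on all rows except $g$. The mean in~\eqref{eq:flag} equals $\frac1m\sum_j(y_j-\bar y)M_{g,j}$, where $y=\phi\,u_{Q\cup T}$ and $\bar y$ is its average. It has expectation zero, and $\sum_j(y_j-\bar y)^2\le25m$ by Proposition~\ref{prop:weights}. So~\eqref{eq:flag} has probability at most $2e^{-2m\eta'^2/25}$. There are at most $3\cdot2^k(n+1)^{t+1}$ such events. Under the assumed bound on $m$, none occurs with probability at least $1-1/n$.

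\emph{The algorithm does not stop early.} Suppose that $Q\subsetneq D$ and no gene is flagged. Choose $g\in D\setminus Q$, let $S=D\setminus(Q\cup\{g\})$, and consider $I=\Eh[w\,u_Qu_S(x_g-p_g)]$. Since $x_g-p_g=(1-p_g)x_g-p_g(1-x_g)$, conditions (i) and (ii) give
\begin{equation}
\label{eq:Ilow}
I=(1-p_g)\frac{V(D)-V(D\setminus\{g\})}m+p_g\frac{V(D)}m\ge(1-p_g)\frac{c'}k+p_gc .
\end{equation}

Apply Proposition~\ref{prop:approx} to $S$, with the background model in which each $g'\in S$ has mutation probability $p_{g'}$ in every patient. These probabilities are below $1$ because $V(D)>0$. Every region is empty or contains all patients, so $A_S$ and $B_S$ are combinations of the functions $u_T$. Adding the genes of $T\subseteq S$ one at a time, and using that none is flagged, we get $|\Eh[u_Qu_T]-\Eh[u_Q]\E[u_T]|\le t\eta'$ for $|T|\le t$. Thus $\Eh[u_QB_S]\le2\delta^2+t\Gamma\eta'$. Since $g$ is not flagged and $x_g+p_g=(x_g-p_g)+2p_g$,
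\begin{align*}
I_1&:=\Eh[w^2u_Q(x_g+p_g)]\le2p_g+\eta',\\
I_2&:=\Eh[B_Su_Q(x_g+p_g)]\le4\delta^2p_g+3t\Gamma\eta',
\end{align*}
and $|\Eh[w\,u_QA_S(x_g-p_g)]|\le\Gamma\eta'$. By $|x_g-p_g|\le x_g+p_g$ and the Cauchy--Schwarz inequality,
\[
I\le\Gamma\eta'+\sqrt{I_1I_2}\le\Gamma\eta'+\frac{\delta I_1+I_2/\delta}2\le3\delta p_g+\frac{3t\Gamma\eta'}\delta=\frac{cp_g}2+\frac{3cc'}{8k}.
\]
But~\eqref{eq:Ilow} gives $I-cp_g/2\ge\min\{c'/k,c/2\}\ge cc'/(2k)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let every gene be mutated independently with probability $p$, where $(1-p)^{k/\rho}=1/2$, and let $\E$ denote the corresponding expectation. Choose a prime $P$ with $n/2k\le P\le n/k$, so that $P\ge k$. Label $kP$ genes by $\{1,\dots,k\}\times\mathbb F_P$. Each polynomial of degree less than $L$ over $\mathbb F_P$ defines a $k$-set $D$, its graph on $\{1,\dots,k\}$. There are $P^L$ such sets, and any two share fewer than $L$ genes.

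Split the $k$ positions into $\rho$ equal intervals, which splits each $D$ into $D_1,\dots,D_\rho$. The distribution for $D$ has outcome
\[
y=f_D(x)=-\prod_{i=1}^\rho\big(2u_{D_i}(x)-1\big).
\]
The factors are independent uniform signs. Non-carriers of $D$ have $y=-1$ and probability $2^{-\rho}$, so $D$ has score $2^{-\rho}$. A patient whose only mutation in $D$ is $g$ has $y=1$. Removing $g$ therefore lowers the score by $2^{-\rho}p/(1-p)\ge2^{-\rho}(\ln2)/k$, which is the population form of (ii).

For $D\ne D'$, let $s_i=|D_i\cap D_i'|$, so that $\sum_is_i<L$. Different intervals involve disjoint genes. Using $2^z-1\le z$ on $[0,1]$ and the inequality of arithmetic and geometric means,
\[
0\le\E[f_Df_{D'}]=\prod_{i=1}^\rho\big(2^{s_i\rho/k}-1\big)\le\prod_{i=1}^\rho\frac{s_i\rho}k\le(L/k)^\rho .
\]
If $L\le\rho$, some $s_i$ is zero and the product vanishes. Under either hypothesis it is at most $\zeta^2/2$.

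Write a query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. The answer $\E[\phi_0]$ is valid for $D$ unless $|\E[\phi_1f_D]|>\zeta$. Suppose that this happens for $N$ sets $D$. For suitable signs, the Cauchy--Schwarz inequality gives
\[
N^2\zeta^2\le\E\Big[\Big(\sum_D\pm f_D\Big)^2\Big]\le N+N^2\zeta^2/2,
\]
so $N\le2/\zeta^2$.

Run the algorithm with the answers $\E[\phi_0]$, and regard its output $S$ as one more query $y(1-u_S)$. This run does not depend on $D$. If the algorithm makes at most $q$ queries, then for all but $2(q+1)/\zeta^2$ sets $D$ every answer is valid and the output has score at most $\zeta$. Averaging over $D$ and over the random choices of the algorithm, success probability $1/2$ requires $2(q+1)/\zeta^2\ge P^L/2$.
\end{proof}

\end{document}
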